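# The Minimax Rate of Nonconvex Personalized Federated Learning with Pairwise Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise constraints between client models are a flexible way to personalize federated learning. Erickson and Johansson proved that their algorithm KARULA, with $s$ of $n$ clients per round, converges at rate $O((n/s)^2/K)$ to a noise floor of order $(n/s)\sigma^2$. Under the same assumptions, we improve the rate to $O((n/s)/K)$ and the floor to $O(\sigma^2)$, using the same iteration and one final projection at the server. With unbiased gradients and exact projections the floor disappears, and $O(nL\Delta\varepsilon^{-2}(1+\sigma^2\varepsilon^{-2}))$ client gradients give an $\varepsilon$-stationary point. We prove a matching lower bound for all randomized algorithms. It holds as soon as the models may differ by a constant times $\sqrt{\log n}\,\varepsilon/L$, even for losses that are strongly convex in the personal parameters. If the models may differ by at most $\varepsilon/(2L)$, then $O(n+\sqrt nL\Delta\varepsilon^{-2})$ exact gradients suffice.

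## 1 Introduction

In federated learning (FL), a server trains models on data held by many clients, only some of which take part in each round. When the clients' distributions differ, one model may serve them poorly, while separate models have too little data to learn from. Erickson and Johansson (2025) address this by giving every client its own model and bounding the distance between each pair of models by a dissimilarity between their datasets. Their algorithm, KARULA, is a variance reduced projected gradient method that tolerates biased gradients and inexact projections.

Their convergence theorem deteriorates quickly as participation decreases. If one client in a hundred takes part in each round, it requires about $10^4$ times as many rounds as under full participation, and its noise floor is about a hundred times higher. It is also unclear what the best algorithm could achieve. For a single global model, variance reduction lowers the dependence of the gradient complexity on the number of clients from $n$ to $\sqrt n$, and one might hope to keep this saving when the constraints hold the models close together. We therefore ask:

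> *How many client gradients does pairwise-constrained personalization require?*

**Contributions.** We give three results.

- We show that KARULA admits a step size larger by a factor of order $n/s$. The optimization term, the noise floor and the projection floor of the earlier theorem all improve by this factor (Theorem 4.4). We also separate bias from variance, and show that the remaining bias floor is unavoidable.

- We prove a lower bound that matches the resulting complexity up to an absolute constant, for exact and for noisy gradients (Theorem 5.1). It covers every randomized algorithm and every constraint radius above order $\sqrt{\log n}\,\varepsilon/L$, and hence every fixed positive radius once $\varepsilon$ is small.

- We locate the radius at which the $\sqrt n$ saving is lost. It is available up to radius $\varepsilon/(2L)$ (Proposition 5.3). At a sufficiently large constant multiple of that radius, the exponent of $n$ is already arbitrarily close to one.

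**Notation.** We write $\|\cdot\|_2$ for the Euclidean norm and $y_+=\max\{y,0\}$. Collections $\theta=(\theta_1,\dots,\theta_n)$ carry the inner product $\langle\theta,\theta'\rangle=\frac1n\sum_i\theta_i^\top\theta_i'$, with norm $\|\cdot\|$. The projection onto a closed convex set $\mathcal K$ is $\Pi_{\mathcal K}$, and its normal cone is $N_{\mathcal K}$. Throughout, $m=n/s$.

## 2 Related work

**Variance reduction under constraints.** The closest work is Erickson and Johansson (2025), whose analysis builds on that of proximal SAGA by Reddi et al. (2016). Their gradient estimator is a block form of SEGA, for which Hanzely et al. (2018) allow steps of order $1/(mL)$ on strongly convex problems. We reach this step size without convexity. Our proof combines the Moreau envelope argument of Davis and Drusvyatskiy (2019) with a bound on the displacement of the iterates over windows of about $m$ rounds.

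**Other algorithms.** The gradient count that we prove for KARULA is attainable by other methods. With exact gradients and projections, it follows from the descent inequality of Latafat et al. (2022). With unbiased noise, it follows by collecting a large batch from every client before each projected step (Ghadimi et al., 2016). To our knowledge, it was open whether this count could be improved under pairwise constraints.

**Lower bounds.** For a single global model and exact gradients, the complexity is $\Theta(n+\sqrt nL\Delta/\varepsilon^2)$. Upper bounds are due to Fang et al. (2018) and Nguyen et al. (2019), and the lower bound for individually smooth losses is due to Peng et al. (2026). Arjevani et al. (2023) prove the lower bound $\Omega(L\Delta\sigma^2/\varepsilon^4)$ for noisy gradients. These are the strongest previous bounds we know that apply at every constraint radius. Ours exceeds their leading terms by factors of $\sqrt n$ and $n$, respectively. The lower bounds of Hanzely et al. (2020, 2023) for personalized FL concern strongly convex objectives.

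A familiar way to obtain a factor of $n$ is to give each client its own hard function (compare Zhou and Gu, 2019). This drives the models about $\sqrt{\Delta/L}$ apart, which tight constraints forbid. Our construction instead takes its hardness from the constraints. It borrows the use of a hidden chain with a confining quadratic from Carmon et al. (2020), and Bernoulli masking from Arjevani et al. (2023). Stage costs are added by a Markov inequality argument that also appears in Peng et al. (2026).

## 3 Problem and method

### 3.1 Setting

Client $i$ has a loss $f_i$, and the goal is to minimize
$$F(\theta)=\frac1n\sum_{i=1}^nf_i(\theta_i)$$
over a set $\mathcal K$. In our inner product, $\nabla F(\theta)=(\nabla f_i(\theta_i))_i$. We are given $\theta^0\in\mathcal K$ with $F(\theta^0)-\inf_{\mathcal K}F\le\Delta$.

In the model of Erickson and Johansson, $\theta_i=(x_i,v_i)$ consists of shared feature parameters and a personal output layer, and
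$$\mathcal K=\{\theta:\ x_1=\dots=x_n,\ \ \|v_i-v_j\|_2^2\le tD_{ij}\ \text{ for all }i,j\}.\tag{1}$$
Here $D_{ij}\ge0$ are dissimilarities and $t\ge0$ is a regularization parameter. We write $\mathcal K_r$ for this set when $tD_{ij}=r^2$ for all $i\ne j$. Our analysis of KARULA holds for any closed convex set, and our lower bound holds already for $\mathcal K_r$.

### 3.2 Algorithm

Let $G_i$ be the stochastic gradient oracle of client $i$, and let $\hat\Pi_{\mathcal K}$ be an approximate projection.

> **Algorithm 1** (KARULA; Erickson and Johansson, 2025). Set $\alpha^0=\theta^0$ and $g_i^0=G_i(\theta_i^0)$ for all $i$. For $k=0,\dots,K-1$:
>
> 1. Draw a uniform set $S_k$ of $s$ clients, independently of the past.
> 2. For $i\in S_k$, set $\alpha_i^{k+1}=\theta_i^k$ and $g_i^{k+1}=G_i(\theta_i^k)$. Keep the other entries of $\alpha^k$ and $g^k$.
> 3. Set $\nu^k=g^k+m(g^{k+1}-g^k)$ and $\theta^{k+1}=\hat\Pi_{\mathcal K}(\theta^k-\gamma\nu^k)$.

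The step size $\eta$ of the original presentation equals $n\gamma$. A run uses $n+sK$ client gradients.

## 4 Convergence analysis

We measure stationarity by the gradient mapping
$$\mathbf G_\lambda(\theta)=\frac1\lambda\big(\theta-\Pi_{\mathcal K}(\theta-\lambda\nabla F(\theta))\big).$$
Its norm is nonincreasing in $\lambda>0$ (Beck, 2017, Theorem 10.9). A random point $\hat\theta\in\mathcal K$ is *$\varepsilon$-stationary* if $\mathbf E\|\mathbf G_{1/L}(\hat\theta)\|^2\le\varepsilon^2$.

We use the three assumptions of the earlier analysis.

**Assumption 4.1.** Each $f_i$ has an $L$-Lipschitz gradient.

**Assumption 4.2.** Conditionally on everything that precedes an oracle call, its error $\xi_i=G_i(\theta_i)-\nabla f_i(\theta_i)$ satisfies $\mathbf E\|\xi_i\|_2^2\le\sigma^2$ and $\|\mathbf E\xi_i\|_2\le b$, where $b\le\sigma$.

The bias parameter adds no restriction, since $b=\sigma$ is always valid.

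**Assumption 4.3.** The set $\mathcal K$ is closed and convex. For every $z$, the point $\hat\Pi_{\mathcal K}(z)$ lies in $\mathcal K$ and satisfies
$$\|z-\hat\Pi_{\mathcal K}(z)\|^2\le\|z-\Pi_{\mathcal K}(z)\|^2+2\gamma\delta.$$

Our squared gradient mapping is $n$ times that of Erickson and Johansson. In our notation, their Theorem 4.4 states that for $\gamma\le1/(4m^2L)$,
$$\frac1K\sum_{k<K}\mathbf E\|\mathbf G_\gamma(\theta^k)\|^2\le\frac{2}{1-2\gamma L}\Big(\frac{\Delta}{\gamma K}+4(2m-1)\sigma^2+\frac{2\delta}{\gamma}\Big).\tag{2}$$

**Theorem 4.4.** *Suppose Assumptions 4.1–4.3 hold and $0<\gamma\le1/(32mL)$. Put*
$$B=\frac{\Delta}{\gamma K}+8b^2+\frac{16\delta}{\gamma}.$$

*(a) The iterates of Algorithm 1 satisfy*
$$\frac1K\sum_{k<K}\mathbf E\|\mathbf G_{1/L}(\theta^k)\|^2\le11B+180\,\gamma mL\,\sigma^2.$$

*(b) The points $\vartheta^k=\hat\Pi_{\mathcal K}(\theta^k-g^k/L)$ satisfy*
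$$\frac1K\sum_{k<K}\mathbf E\|\mathbf G_\gamma(\vartheta^k)\|^2\le152B+176\sigma^2.$$
*If the projection defining $\vartheta^k$ is exact, this holds for every $\mathbf G_\lambda$, $\lambda>0$.*

*(c) If $\gamma\le1/(32m^{3/2}L)$, then*
$$\frac1K\sum_{k<K}\mathbf E\|\mathbf G_\gamma(\theta^k)\|^2\le17B+90m\sigma^2.$$

All proofs are in Appendix A. To use (b), the server draws $k$ uniformly and computes $\vartheta^k$ once, without further communication. The table gives the orders at the largest permitted step sizes, with $b=\sigma$.

| Result | Quantity | Step size | Optimization term | Noise floor | Projection floor |
|---|---|---|---|---|---|
| Bound (2) | $\mathbf G_\gamma(\theta^k)$ | $1/(m^2L)$ | $m^2L\Delta/K$ | $m\sigma^2$ | $m^2L\delta$ |
| Theorem 4.4(c) | $\mathbf G_\gamma(\theta^k)$ | $1/(m^{3/2}L)$ | $m^{3/2}L\Delta/K$ | $m\sigma^2$ | $m^{3/2}L\delta$ |
| Theorem 4.4(b) | $\mathbf G_\gamma(\vartheta^k)$ | $1/(mL)$ | $mL\Delta/K$ | $\sigma^2$ | $mL\delta$ |

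The gain comes from the treatment of stale gradients. A stored gradient is about $m$ rounds old. Bounding the distance travelled since then one step at a time counts the variance of $\nu^k$ with weight $m^2$. We compare each iterate directly with an earlier one, so that the centered errors cancel in expectation and the weight is $m$.

A smaller step removes the variance from the floor.

**Corollary 4.5.** *With $\gamma=\min\{1/(32mL),\sqrt{\Delta/(mL\sigma^2K)}\}$, the bound in Theorem 4.4(a) is*
$$O\Big(\frac{mL\Delta}{K}+\sigma\sqrt{\frac{mL\Delta}{K}}+b^2+\frac\delta\gamma\Big).$$
*If $b=\delta=0$ and $\varepsilon^2\le L\Delta$, a uniformly chosen iterate is therefore $\varepsilon$-stationary after $O\big(nL\Delta\varepsilon^{-2}(1+\sigma^2\varepsilon^{-2})\big)$ client gradients.*

The next result shows that the bias floor is necessary. It also shows that the noise floor in (b) cannot hold for the iterates themselves.

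**Proposition 4.6.**

*(i) Let $\mathcal K$ be of the form (1), and let $2b^2\le L\Delta$. No algorithm that accesses the losses through the oracles $G_i$ can guarantee $\mathbf E\|\mathbf G_{1/L}(\hat\theta)\|^2<b^2/2$.*

*(ii) There is an instance of Assumptions 4.1–4.3 with $b=\delta=0$ on which Algorithm 1 has $\mathbf E\|\mathbf G_\gamma(\theta^k)\|^2\ge m\sigma^2/16$ for all $\gamma>0$ and $k\ge1$.*

## 5 Lower bound

We now consider arbitrary randomized algorithms. An algorithm knows $\mathcal K$, $\theta^0$ and the problem parameters. Each query selects a client and any point, as a function of the whole history, and receives a fresh stochastic gradient. Server computation is free, including exact projection. The output may be any feasible point.

**Theorem 5.1.** *There are absolute constants $c,C>0$ with the following property. Let $n\ge8$ and $\kappa\ge4$ be integers, let $\sigma\ge0$, and suppose that*
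$$0<\varepsilon^2\le cL\Delta,\qquad r\ge C\sqrt\kappa\,\frac{\varepsilon}{L}.$$
*For every algorithm making at most*
$$c\,n^{1-3/\kappa}\,\frac{L\Delta}{\varepsilon^2}\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)$$
*queries, there is a finite-dimensional instance on $\mathcal K_r$ on which its output is not $\varepsilon$-stationary. The instance has initial gap at most $\Delta$ and satisfies Assumptions 4.1 and 4.2 with $b=0$. Each loss is $cL$-strongly convex in the personal parameters. If $Lr^2\le\Delta/6$, all clients can be given the same initial model.*

By monotonicity, the bound also applies to $\mathbf G_\lambda$ for every $\lambda\le1/L$. Taking $\kappa$ of order $\log n$ and using Corollary 4.5 gives the minimax complexity.

**Corollary 5.2.** *For an absolute constant $C'$, let $n\ge8$, $\varepsilon^2\le cL\Delta$ and $r\ge C'\sqrt{\log n}\,\varepsilon/L$. With $s\le n$ unbiased gradients per round, the minimax number of rounds needed to find an $\varepsilon$-stationary point on $\mathcal K_r$ is*
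$$\Theta\Big(\frac ns\cdot\frac{L\Delta}{\varepsilon^2}\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)\Big),$$
*and Algorithm 1 attains it.*

**Main idea.** The hard instance has order $L\Delta/\varepsilon^2$ stages. In each stage, the clients are secretly divided into groups of size $2\kappa$, and the two halves of each group are pulled in opposite directions. The constraints between the halves become active. As a result, each client's optimal output layer carries a small trace of every other member of its group.

The shared parameters can advance only after the algorithm has queried near one of these output layers, which requires identifying much of a group. A query reveals the group of just one client, so this is a multiple collision problem. For $\kappa$ of order $\log n$, it takes $\Omega(n)$ queries. The groups are redrawn in the next stage.

Some condition on the radius is necessary.

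**Proposition 5.3.** *Let $\mathcal K$ be of the form (1) with $\max_{i,j}\sqrt{tD_{ij}}\le\varepsilon/(2L)$. Under Assumption 4.1, an $\varepsilon$-stationary point can be found with $O(n+\sqrt nL\Delta/\varepsilon^2)$ exact client gradients.*

## 6 Discussion

KARULA has a better dependence on participation than was previously established, and with a suitable step size it is minimax optimal. The linear dependence on the number of clients is a property of the problem. It appears when the models may differ by only about $\sqrt{\log n}$ times the length $\varepsilon/L$ of a gradient step at the target accuracy.

**Limitations and extensions.** We have not optimized constants, and our step size range exceeds that of (2) only when $m>8$. We do not claim that the dependence on $\delta$ is optimal. The lower bound uses high dimension and equal dissimilarities, so particular matrices $D$ may be easier. Finally, the exact complexity for radii below order $\sqrt{\log n}\,\varepsilon/L$ is only partly determined by our results.

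## References

- Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro and B. Woodworth (2023). Lower bounds for non-convex stochastic optimization. *Mathematical Programming* 199.
- A. Beck (2017). *First-Order Methods in Optimization*. SIAM.
- Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford (2020). Lower bounds for finding stationary points I. *Mathematical Programming* 184.
- D. Davis and D. Drusvyatskiy (2019). Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization* 29.
- S. Erickson and M. Johansson (2025). Data-driven Laplacian-constrained personalized federated learning. arXiv:2505.07575.
- C. Fang, C. J. Li, Z. Lin and T. Zhang (2018). SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*.
- S. Ghadimi, G. Lan and H. Zhang (2016). Mini-batch stochastic approximation methods for nonconvex stochastic composite optimization. *Mathematical Programming* 155.
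- F. Hanzely, K. Mishchenko and P. Richtárik (2018). SEGA: Variance reduction via gradient sketching. *NeurIPS*.
- F. Hanzely, S. Hanzely, S. Horváth and P. Richtárik (2020). Lower bounds and optimal algorithms for personalized federated learning. *NeurIPS*.
- F. Hanzely, B. Zhao and M. Kolar (2023). Personalized federated learning: A unified framework and universal optimization techniques. *TMLR*.
- P. Latafat, A. Themelis and P. Patrinos (2022). Block-coordinate and incremental aggregated proximal gradient methods for nonsmooth nonconvex problems. *Mathematical Programming* 193.
- L. M. Nguyen, M. van Dijk, D. T. Phan, P. H. Nguyen, T.-W. Weng and J. R. Kalagnanam (2019). Finite-sum smooth optimization with SARAH. arXiv:1901.07648.
- Y. Peng, Z. Tang and W. Jia (2026). Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.
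- S. J. Reddi, S. Sra, B. Póczos and A. J. Smola (2016). Proximal stochastic methods for nonsmooth nonconvex finite-sum optimization. *NeurIPS*.
- D. Zhou and Q. Gu (2019). Lower bounds for smooth nonconvex finite-sum optimization. *ICML*.

---

# Supplementary material

## A Proofs

### A.1 Technical lemmas for Theorem 4.4

We work under the hypotheses of the theorem. Let $\mathcal F_k$ be the history before $S_k$ is drawn, and let $\mathbf E_k$ be the corresponding conditional expectation. Set $\theta^l=\theta^0$ for $l<0$, and define
$$e^k=\nu^k-\nabla F(\theta^k),\qquad\beta=b+\sqrt{2\delta/\gamma},\qquad w=\lceil m\rceil\le2m.$$
Note that $\Delta/(\gamma K)+4\beta^2\le B$. We use the averages
$$\mathsf V=\frac1K\sum_{k<K}\mathbf E\|e^k\|^2,\qquad\mathsf H=\frac1K\sum_{k<K}\mathbf E\|g^k-\nabla F(\theta^k)\|^2,\qquad\mathsf A=\frac1K\sum_{k<K}\mathbf E\|\theta^k-\alpha^k\|^2,$$
$$\mathsf D_j=\frac1K\sum_{k=0}^{K}\mathbf E\|\theta^k-\theta^{k-j}\|^2,\qquad\mathsf D=\max_{0\le j\le w}\mathsf D_j.$$
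By induction, the iterates and stored gradients have finite second moments, so these quantities are finite.

**Lemma A.1.** *We have $\|\mathbf E_ke^k\|\le b$, $\ \mathsf V\le2m(\mathsf H+\sigma^2)$ and $\mathsf H\le2\sigma^2+2L^2\mathsf A$.*

*Proof.* Let $I_i$ indicate that $i\in S_k$, and let $\xi_i$ be the error of the fresh gradient. Then
$$e_i^k=(1-mI_i)\big(g_i^k-\nabla f_i(\theta_i^k)\big)+mI_i\xi_i.$$
The factor $1-mI_i$ has conditional mean zero and second moment $m-1$. The last term has conditional mean of norm at most $b$ and second moment at most $m\sigma^2$. This gives the first two claims.

In each round, the stored error $g_i^k-\nabla f_i(\alpha_i^k)$ is either kept or replaced by a fresh error, according to an event independent of $\mathcal F_k$. By induction, its second moment is at most $\sigma^2$. Smoothness now gives the third claim. ∎

The next lemma extends the inexact projection inequality of Erickson and Johansson (2025) to track the distance from the computed iterate to a reference point.

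**Lemma A.2.** *For every $\mathcal F_k$-measurable $y\in\mathcal K$,*
$$\begin{aligned}\mathbf E_k\|\theta^{k+1}-y\|^2\le{}&(1+\gamma L)\|\theta^k-y\|^2+2\gamma\big(F(y)-\mathbf E_kF(\theta^{k+1})\big)\\&+2\gamma\beta\|\theta^k-y\|+2\gamma^2\mathbf E_k\|e^k\|^2+4\gamma^2\beta^2.\end{aligned}$$

*Proof.* For any $z$, let $u=\hat\Pi_{\mathcal K}(z)$ and $\bar u=\Pi_{\mathcal K}(z)$. The projection inequality and Assumption 4.3 give, for all $y\in\mathcal K$,
$$\|\bar u-y\|^2\le\|y-z\|^2-\|\bar u-z\|^2\le\|y-z\|^2-\|u-z\|^2+2\gamma\delta.$$
The choice $y=u$ shows that
$$\varrho:=\|u-\bar u\|\le\sqrt{2\gamma\delta}.\tag{3}$$
Now write $\theta=\theta^k$ and take $z=\theta-\gamma\nu^k$, so that $u=\theta^{k+1}$. Expanding the squares gives
$$\|\bar u-y\|^2\le\|\theta-y\|^2-\|u-\theta\|^2+2\gamma\langle\nabla F(\theta)+e^k,y-u\rangle+2\gamma\delta.$$
By smoothness and Young's inequality,
$$\begin{aligned}2\gamma\langle\nabla F(\theta),y-u\rangle&\le2\gamma(F(y)-F(u))+\gamma L\|\theta-y\|^2+\gamma L\|u-\theta\|^2,\\2\gamma\langle e^k,y-u\rangle&\le2\gamma\langle e^k,y-\theta\rangle+2\gamma^2\|e^k\|^2+\tfrac12\|u-\theta\|^2,\\\|u-y\|^2-\|\bar u-y\|^2&=2\langle u-\bar u,u-y\rangle-\varrho^2\le2\varrho\|\theta-y\|+3\varrho^2+\tfrac14\|u-\theta\|^2.\end{aligned}$$
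Combine the last four inequalities. The coefficient of $\|u-\theta\|^2$ is $\gamma L-\frac14\le0$, and $3\varrho^2+2\gamma\delta\le8\gamma\delta\le4\gamma^2\beta^2$. Taking conditional expectations and using (3) and $\|\mathbf E_ke^k\|\le b$ proves the claim. ∎

**Lemma A.3.** *We have $\mathsf D\le12m^2\gamma^2B+6m\gamma^2\mathsf V$.*

*Proof.* Fix $0\le j<w$ and apply Lemma A.2 with $y=\theta^{k-j}$. We have $\gamma L\le1/(4w)$ and
$$2\gamma\beta\|\theta^k-y\|\le\frac{\|\theta^k-y\|^2}{4w}+4w\gamma^2\beta^2.$$
All iterates are feasible, so telescoping gives
$$\sum_{k<K}\big(F(\theta^{k-j})-F(\theta^{k+1})\big)\le(j+1)\Delta\le w\Delta.$$
Averaging over $k<K$, we obtain
$$\begin{aligned}\mathsf D_{j+1}&\le\Big(1+\frac1{2w}\Big)\mathsf D_j+\frac{2\gamma w\Delta}K+8w\gamma^2\beta^2+2\gamma^2\mathsf V\\&\le\Big(1+\frac1{2w}\Big)\mathsf D_j+4m\gamma^2B+2\gamma^2\mathsf V.\end{aligned}$$
The claim follows from $\mathsf D_0=0$ and $\sum_{j<w}(1+\frac1{2w})^j\le2w(\sqrt{\mathrm e}-1)\le3m$. ∎

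The age of a stored gradient is correlated with the later iterates. We avoid this dependence by measuring from the start of a window.

**Lemma A.4.** *We have $\mathsf A\le16\mathsf D$.*

*Proof.* Put $p=1/m$, fix $k<K$, and let $l=(k-w)_+$. For $l\le h<k$, consider the event that $h$ is the last round before $k$ in which client $i$ is sampled. It has probability $p(1-p)^{k-1-h}$, is independent of $\mathcal F_h$, and implies $\alpha_i^k=\theta_i^h$. The event that $i$ is not sampled in rounds $l,\dots,k-1$ is independent of $\mathcal F_l$ and implies $\alpha_i^k=\alpha_i^l$. Therefore
$$\mathbf E\|\theta^l-\alpha^k\|^2=(1-p)^{k-l}\mathbf E\|\theta^l-\alpha^l\|^2+\sum_{h=l}^{k-1}p(1-p)^{k-1-h}\mathbf E\|\theta^h-\theta^l\|^2.$$

Average over $k<K$. The first term vanishes when $l=0$, and otherwise its coefficient is $(1-p)^w\le1/\mathrm e$. It thus contributes at most $\mathsf A/\mathrm e$. In the sum, the terms with $k-1-h=j$ contribute at most $p(1-p)^j\mathsf D_{w-1-j}$, for a total of at most $\mathsf D$.

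Since $\|\theta^k-\alpha^k\|^2\le2\|\theta^k-\theta^l\|^2+2\|\theta^l-\alpha^k\|^2$, we conclude that $\mathsf A\le4\mathsf D+2\mathsf A/\mathrm e$. Rearranging proves the claim. ∎

For $\theta\in\mathcal K$, define the residual $\mathbf R(\theta)=\operatorname{dist}(0,\nabla F(\theta)+N_{\mathcal K}(\theta))$. The following standard facts require only smoothness of $F$ and convexity of $\mathcal K$.

**Lemma A.5.** *For $\theta\in\mathcal K$ and $\lambda>0$, we have $\|\mathbf G_\lambda(\theta)\|\le\mathbf R(\theta)$. For any $g$, the point $\bar\vartheta=\Pi_{\mathcal K}(\theta-g/L)$ satisfies*
$$\mathbf R(\bar\vartheta)\le2\|\mathbf G_{1/L}(\theta)\|+3\|g-\nabla F(\theta)\|.$$

*Proof.* If $z\in N_{\mathcal K}(\theta)$, then $\theta=\Pi_{\mathcal K}(\theta+\lambda z)$. Nonexpansiveness of the projection gives $\|\mathbf G_\lambda(\theta)\|\le\|\nabla F(\theta)+z\|$, which proves the first claim.

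For the second, $L(\theta-\bar\vartheta)-g\in N_{\mathcal K}(\bar\vartheta)$, so $\mathbf R(\bar\vartheta)\le2L\|\theta-\bar\vartheta\|+\|g-\nabla F(\theta)\|$. Nonexpansiveness also gives $L\|\theta-\bar\vartheta\|\le\|\mathbf G_{1/L}(\theta)\|+\|g-\nabla F(\theta)\|$. ∎

### A.2 Proof of Theorem 4.4

Let $a=\gamma mL\le1/32$. Lemmas A.1, A.3 and A.4 give
$$\mathsf H\le2\sigma^2+32L^2\mathsf D\le2\sigma^2+384a^2(B+\mathsf H+\sigma^2).$$
Since $384a^2\le3/8$, it follows that
$$\mathsf H\le4\sigma^2+615a^2B,\qquad\mathsf V\le10m\sigma^2+1230ma^2B.\tag{4}$$

*Part (a).* Define the Moreau envelope
$$\varphi(\theta)=\min_{y\in\mathcal K}\{F(y)+L\|y-\theta\|^2\}.$$
Let $y^k$ be the minimizer at $\theta^k$, and put $d_k=\|\theta^k-y^k\|$. The minimized function is $L$-strongly convex, so $F(y^k)\le F(\theta^k)-\frac{3L}2d_k^2$. Also,
$$\varphi(\theta^{k+1})\le F(y^k)+L\|\theta^{k+1}-y^k\|^2.$$
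Applying Lemma A.2 with $y=y^k$, and using $2\beta Ld_k\le L^2d_k^2+\beta^2$, yields
$$\begin{aligned}\mathbf E_k\varphi(\theta^{k+1})\le{}&\varphi(\theta^k)-\gamma L^2d_k^2+2\gamma L\big(F(\theta^k)-\mathbf E_kF(\theta^{k+1})\big)\\&+\gamma(1+4\gamma L)\beta^2+2\gamma^2L\,\mathbf E_k\|e^k\|^2.\end{aligned}$$
We have $\varphi(\theta^0)\le F(\theta^0)$ and $\varphi\ge\inf_{\mathcal K}F$. Summing and using (4),
$$\frac{L^2}K\sum_{k<K}\mathbf Ed_k^2\le\frac{17}{16}B+2\gamma L\mathsf V\le\Big(\frac{17}{16}+2460a^3\Big)B+20a\sigma^2\le\frac65B+20a\sigma^2.$$
The optimality condition for $y^k$ reads $y^k=\Pi_{\mathcal K}(\theta^k-\nabla F(y^k)/(2L))$. By monotonicity in $\lambda$ and nonexpansiveness,
$$\|\mathbf G_{1/L}(\theta^k)\|\le\|\mathbf G_{1/(2L)}(\theta^k)\|\le3Ld_k.$$
This proves (a).

*Part (b).* The map $\mathbf G_\gamma$ is Lipschitz with constant $2/\gamma+L\le3/\gamma$. By (3) and Lemma A.5,
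$$\|\mathbf G_\gamma(\vartheta^k)\|\le2\|\mathbf G_{1/L}(\theta^k)\|+3\|g^k-\nabla F(\theta^k)\|+3\sqrt{2\delta/\gamma}.$$
By (a) and (4), the average of the expected squares is at most
$$12(11B+180a\sigma^2)+27\mathsf H+54\delta/\gamma\le152B+176\sigma^2.$$
If the last projection is exact, Lemma A.5 applies directly at every scale $\lambda$.

*Part (c).* Nonexpansiveness and (3) give
$$\|\mathbf G_\gamma(\theta^k)\|\le\|\theta^{k+1}-\theta^k\|/\gamma+\beta+\|e^k\|.$$
Lemma A.2 with $y=\theta^k$ gives $\mathsf D_1/\gamma^2\le2\Delta/(\gamma K)+2\mathsf V+4\beta^2$. The average in (c) is therefore at most $6B+9\mathsf V$. The step size condition means that $ma^2\le1/1024$, so (4) completes the proof. ∎

### A.3 Proof of Proposition 4.6

(i) Assume $b>0$, and let $y$ be one shared coordinate. Give every client the loss $(b^2/L)\sin(Ly/b+U)$, with a common $U$ uniform on $[0,2\pi]$. The losses are $L$-smooth, the gap is at most $2b^2/L$, and the oracle that always returns zero satisfies Assumption 4.2.

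The set (1) is invariant under common translations, so $\mathbf G_{1/L}=\nabla F$ on it. The output is independent of $U$, so the expected squared gradient mapping is $b^2/2$. Some fixed $U$ gives at least this value.

(ii) Take $\mathcal K=[0,\infty)^n$, $\theta^0=0$ and $f_i(y)=m\sigma y/2$, with independent oracle errors uniform on $\{-\sigma,\sigma\}$. With probability $1/(4m)$, client $i$ is sampled in round $k$, its stored error is $\sigma$, and its fresh error is $-\sigma$. On this event,
$$\nu_i^k=m\sigma/2+\sigma-2m\sigma\le-m\sigma/2.$$
Hence $\theta_i^{k+1}\ge\gamma m\sigma/2$, and block $i$ of $\mathbf G_\gamma(\theta^{k+1})$ equals $m\sigma/2$. Averaging over $i$ proves the claim. ∎

### A.4 Technical lemmas for Theorem 5.1

Reducing $\kappa$ to $\max\{4,\lceil\log n\rceil\}$, if it is larger, changes $n^{1-3/\kappa}$ by at most a factor $\mathrm e^3$. We therefore assume that $\kappa\le\max\{4,\lceil\log n\rceil\}$, which implies $2\kappa\le n$.

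We first construct an instance at unit scale. Its parameters are a radius $r\ge23\sqrt\kappa$, a number of stages $M\ge1$ and a probability $q\in(0,1]$. All implicit constants below are absolute.

**Groups.** Let $P=\lfloor n/(2\kappa)\rfloor$, so that $P\kappa\ge n/4$. Fix $P\kappa$ clients with sign $\varsigma_i=1$ and $P\kappa$ clients with sign $\varsigma_i=-1$. Call these clients *active* and the others *idle*. A *grouping* $\pi$ assigns each active client a label in $\{1,\dots,P\}$, with exactly $\kappa$ clients of each sign per label.

The personal parameters lie in a space with orthonormal basis $\mathbf e_0,\mathbf e_1,\dots,\mathbf e_n,\mathbf a_1,\dots,\mathbf a_P$. For active $i$, let $O_i$ be the members of its group with the opposite sign. Let $\bar{\mathbf e}_i^{\mathrm o}$ be the mean of $\mathbf e_j$ over $O_i$. Let $\bar{\mathbf e}_i^{\mathrm s}$ be the mean over the members with the same sign, including $i$.

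Define $W=24\sqrt\kappa$, and define $A\ge0$ by
$$\tfrac49A^2+288\kappa+864=r^2.$$
This is possible because $r^2\ge529\kappa$ and $\kappa\ge4$. For active clients, set
$$z_i=\varsigma_iA\mathbf e_0+W\mathbf e_i,\qquad v_i^\pi=\frac{\varsigma_i}3\big(A\mathbf e_0+48\mathbf a_{\pi(i)}\big)+W\Big(\frac{\mathbf e_i}2+\frac{\bar{\mathbf e}_i^{\mathrm s}}6+\frac{\bar{\mathbf e}_i^{\mathrm o}}3\Big).$$
For idle clients, set $z_i=v_i^\pi=0$. Let $\mathcal V=\{v:\|v_i-v_j\|_2\le r\text{ for all }i,j\}$.

**Lemma A.6.** *We have $v^\pi\in\mathcal V$. The collection with active blocks $z_i+48\varsigma_i\mathbf a_{\pi(i)}-v_i^\pi$ and zero idle blocks belongs to $N_{\mathcal V}(v^\pi)$.*

*Proof.* The part of $v_i^\pi$ in the span of $\mathbf e_1,\dots,\mathbf e_n$ has squared norm $W^2(\frac14+\frac{11}{36\kappa})=144\kappa+176$. For $j\in O_i$, the corresponding part of $v_i^\pi-v_j^\pi$ has squared norm $W^2(\frac12-\frac5{18\kappa})=288\kappa-160$. The squared distances are therefore as follows.

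| Pair | Squared distance |
|---|---|
| Same group, opposite signs | $\frac49A^2+1024+288\kappa-160=r^2$ |
| Same group, same sign | $288\kappa\le r^2$ |
| Different groups | at most $\frac49A^2+512+2(144\kappa+176)=r^2$ |
| One active, one idle | $\frac19A^2+256+144\kappa+176\le r^2$ |

This proves feasibility. The mean of $v_j^\pi$ over $j\in O_i$ is
$$-\frac{\varsigma_i}3\big(A\mathbf e_0+48\mathbf a_{\pi(i)}\big)+W\Big(\frac23\bar{\mathbf e}_i^{\mathrm o}+\frac13\bar{\mathbf e}_i^{\mathrm s}\Big).$$
Consequently,
$$z_i+48\varsigma_i\mathbf a_{\pi(i)}-v_i^\pi=\frac1\kappa\sum_{j\in O_i}(v_i^\pi-v_j^\pi).$$
These blocks form a nonnegative combination of the gradients of constraints that hold with equality. ∎

**Losses.** Fix a nondecreasing $C^\infty$ function $\psi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$, and let $\zeta=1-\psi$. Fix a nondecreasing $C^\infty$ function $\phi$ with compactly supported derivative and $\phi(y)=y$ on $[-3,3]$. For active $i$, define
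$$h_i^\pi(y,v)=48\varsigma_i\Lambda\,\phi\big(\mathbf a_{\pi(i)}^\top v/\Lambda\big)+\varepsilon_0\,\phi(y)\,\zeta(\|v-v_i^\pi\|_2),$$
and let $h_i^\pi=0$ for idle $i$. Choose absolute constants $\Lambda\ge16$ and $\varepsilon_0\in(0,1]$ so that the Hessian of $h_i^\pi$ in $v$ has norm at most $1/2$. The function $h_i^\pi$ and its first two derivatives are bounded by absolute constants. Let $h_{\max}$ be such a bound on $|h_i^\pi|$.

The hidden parameters are independent uniform groupings $\pi_1,\dots,\pi_M$ and an independent uniform tuple $c_1,\dots,c_M$ of distinct elements of $\{1,\dots,d\}$. For a shared parameter $x\in\mathbf R^d$, write $u_j$ for its coordinate with index $c_j$. Define
$$\Sigma_\tau(u)=\Big(\sum_{j\ge\tau}(u_j-1)_+^2\Big)^{1/2},\qquad\chi_\tau(u)=\psi(u_{\tau-1}-3)\,\zeta(\Sigma_\tau(u)),$$
where the first factor of $\chi_1$ is replaced by $1$.

On the closed support of $\chi_\tau$, we have $u_j\le3$ for all $j\ge\tau$, and $u_{\tau-1}\ge4$ if $\tau>1$. These supports are therefore pairwise disjoint. Since $\zeta'(\Sigma_\tau)\neq0$ forces $\Sigma_\tau\ge1$, differentiation gives
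$$|\partial_j\chi_\tau(u)|\le\|\psi'\|_\infty(u_j-1)_+\qquad\text{for all }j,\tau.\tag{5}$$

Define $\omega$ by $\omega(0)=0$ and
$$\omega'(y)=(1+\|\psi'\|_\infty h_{\max})\min\{(|y|-1)_+,5\}\,\zeta(y/6).$$
It vanishes on $[-1,1]$, is bounded above, and has a bounded Lipschitz derivative.

Put $\varepsilon_1=\varepsilon_0/10$, $\mu=\varepsilon_1/(6\sqrt M)$ and $\rho=C_1M$, with an absolute constant $C_1\ge1$ chosen below. For $\xi\sim\mathrm{Bernoulli}(q)$, define
$$f_i(x,v;\xi)=\frac\mu2\|x\|_2^2+\frac12\|v-z_i\|_2^2-\zeta\Big(\frac{\|x\|_2}\rho\Big)\Big[\sum_{j=1}^M\omega(u_j)+\frac\xi q\sum_{\tau=1}^M\chi_\tau(u)h_i^{\pi_\tau}(u_\tau,v)\Big].\tag{6}$$
The loss $f_i$ is the expectation of (6) over $\xi$. The oracle returns the gradient of (6) with a fresh $\xi$, so it is unbiased. The initial point has $x=0$ and $v=\Pi_{\mathcal V}(z)$, and does not depend on the hidden parameters.

**Lemma A.7.** *There are absolute constants $C_1,\ell\ge1$ such that:*

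1. *each $f_i$ is $\ell$-smooth, and is $\frac12$-strongly convex in $v$;*
2. *the oracle variance is at most $\ell^2(1-q)/q$;*
3. *the initial gap is at most $\ell M$, and the gap at $\theta=0$ is at most $\ell M+3r^2$;*
4. *if $\|x\|_2\ge\rho$, then $\|\frac1n\sum_i\nabla_xf_i(x,v_i)\|_2>\varepsilon_1$.*

*Proof.* The function $\Sigma_\tau^2$ has a $2$-Lipschitz gradient of norm $2\Sigma_\tau$. Moreover, $\zeta(\Sigma_\tau)$ is a smooth function of $\Sigma_\tau^2$ that varies only where $\Sigma_\tau\in[1,2]$. Thus each $\chi_\tau h_i^{\pi_\tau}$ has value, gradient and gradient Lipschitz constant $O(1)$. The supports are disjoint, so the same holds for their sum, and for that sum multiplied by $\zeta(\|x\|_2/\rho)$. This proves claim 2.

The function $\sum_j\omega(u_j)$ has an $O(1)$-Lipschitz gradient of norm $O(\sqrt M)$. On $\|x\|_2\le2\rho$, its absolute value is $O(\rho\sqrt M)$. The cutoff $\zeta(\|x\|_2/\rho)$ vanishes outside this ball, and its first two derivatives are $O(1/\rho)$ and $O(1/\rho^2)$. The product therefore has gradient $O(\sqrt M)$ and gradient Lipschitz constant $O(1+\sqrt M/\rho)=O(1)$, uniformly in $C_1\ge1$. This proves smoothness.

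Claim 4 follows by taking $C_1$ large, since $\mu\rho=C_1\varepsilon_1\sqrt M/6$. Strong convexity follows from $0\le\sum_\tau\chi_\tau\le1$ and the choice of $\Lambda$ and $\varepsilon_0$.

Finally, the initial point minimizes the quadratic part of $F$ on $\mathcal K_r$. The remaining part is at least $-O(M)$ everywhere and is $O(1)$ at $x=0$. At $\theta=0$, the quadratic part is at most $(A^2+W^2)/2\le3r^2$. This proves claim 3. ∎

The next lemma shows that an approximately stationary point must have passed every stage.

**Lemma A.8.** *If $\theta\in\mathcal K_r$ and $\|\mathbf G_{1/\ell}(\theta)\|\le\varepsilon_1/2$, then $\|x\|_2\le2\rho$ and $u_M>5$.*

*Proof.* By Lemma A.5, the point $\Pi_{\mathcal K_r}(\theta-\nabla F(\theta)/\ell)$ has residual at most $\varepsilon_1$. Its shared parameter is within distance $1$ of $x$. It thus suffices to show that $\mathbf R(\theta)\le\varepsilon_1$ implies $\|x\|_2<\rho$ and $u_M>6$.

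Write $\bar g=\frac1n\sum_i\nabla_xf_i(x,v_i)$. Since $\mathcal K_r$ is the product of the consensus subspace and $\mathcal V$,
$$\mathbf R(\theta)^2=\|\bar g\|_2^2+\operatorname{dist}\big(0,\nabla_vF(\theta)+N_{\mathcal V}(v)\big)^2.\tag{7}$$
By Lemma A.7, $\|x\|_2<\rho$, so the cutoff equals $1$ near $x$. For each $j$ with $u_j\le6$, put
$$p_j=\min\{(|u_j|-1)_+,5\}+\varepsilon_0\chi_j(u)\phi'(u_j)\,\frac1n\sum_{i\text{ active}}\zeta(\|v_i-v_i^{\pi_j}\|_2).$$
Both summands are nonnegative.

Differentiate $F$ in $u_j$. By (5) and disjointness of the supports, the terms involving $\partial_j\chi_\tau$ have total magnitude at most $\|\psi'\|_\infty h_{\max}(u_j-1)_+$. The definition of $\omega'$ therefore gives
$$-\bar g_{c_j}\ge p_j-\mu u_j\ge p_j-6\mu.$$
It follows that
$$\Big(\sum_{j:\,u_j\le6}p_j^2\Big)^{1/2}\le\varepsilon_1+6\mu\sqrt M=2\varepsilon_1<1.\tag{8}$$

Suppose that $u_M\le6$. Let $\tau$ be the smallest index such that $u_j\le6$ for all $j\ge\tau$. Then $\tau=1$ or $u_{\tau-1}>6$, and (8) gives $\Sigma_\tau(u)<1$ and $|u_\tau|<2$. Hence $\chi_\tau(u)=\phi'(u_\tau)=1$, and every other $\chi_j(u)$ vanishes.

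At this $x$, each active client has
$$-\nabla_vf_i(x,v_i^{\pi_\tau})=z_i+48\varsigma_i\mathbf a_{\pi_\tau(i)}-v_i^{\pi_\tau},$$
and the corresponding gradient of each idle client is zero. By Lemma A.6, $v^{\pi_\tau}$ minimizes the $\frac12$-strongly convex function $F(x,\cdot)$ on $\mathcal V$. Strong monotonicity and (7) then give
$$\|v-v^{\pi_\tau}\|\le2\varepsilon_1\le\tfrac12.$$
So at most $n/4$ clients have $\|v_i-v_i^{\pi_\tau}\|_2>1$. At least $n/2$ clients are active, and therefore $p_\tau\ge\varepsilon_0/4>2\varepsilon_1$. This contradicts (8). ∎

It remains to bound the cost of a stage. Let $J=\lfloor n^{1-3/\kappa}/58\rfloor$ if this number is at least $2\kappa$, and let $J=0$ otherwise. The second case occurs only for $n$ below an absolute constant, because $n^{1-3/\kappa}\ge n^{1/4}$ and $\kappa=O(\log n)$. In both cases,
$$J+1=\Omega(n^{1-3/\kappa}).\tag{9}$$

**Lemma A.9.** *Let $\pi$ be a uniform grouping. A procedure adaptively proposes at most $J$ pairs $(i,v)$ with $i$ active, and learns $\pi(i)$ after each proposal. The probability that some proposal satisfies $\|v-v_i^\pi\|_2\le2$ is at most $1/16$.*

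*Proof.* We may assume $J\ge2\kappa$. Put $\kappa'=\lceil3\kappa/4\rceil$.

First consider any procedure that inspects the labels of at most $2J\le n/8$ distinct active clients. At least $n/8$ clients of each sign remain uninspected throughout. Each new client thus has a specified label with conditional probability at most $8\kappa/n$. By a union bound, the probability of inspecting $\kappa'$ members of one group is at most
$$P\binom{2J}{\kappa'}\Big(\frac{8\kappa}n\Big)^{\kappa'}\le P\Big(\frac{16\mathrm eJ\kappa}{\kappa'n}\Big)^{\kappa'}\le P\Big(\frac{58J}n\Big)^{\kappa'}\le Pn^{-9/4}.\tag{10}$$

Now associate with a proposal $(i,v)$ the set
$$T=\{j\text{ active}:\ \varsigma_j=-\varsigma_i,\ \ \mathbf e_j^\top v>4/\sqrt\kappa\}.$$
For $j$ of the opposite sign, $\mathbf e_j^\top v_i^\pi$ equals $8/\sqrt\kappa$ if $j\in O_i$ and zero otherwise. Each element of the symmetric difference $T\triangle O_i$ therefore contributes at least $16/\kappa$ to $\|v-v_i^\pi\|_2^2$. If $\|v-v_i^\pi\|_2\le2$, then $|T\triangle O_i|\le\kappa/4$. In that case $|T|\le2\kappa$, and $T$ contains $\kappa'$ members of one group.

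Fix $l\le J$. Run the procedure up to its $l$th proposal, and then inspect the associated set $T$ if $|T|\le2\kappa$. This inspects at most $2J$ clients. By (10), the $l$th proposal satisfies $\|v-v_i^\pi\|_2\le2$ with probability at most $Pn^{-9/4}$. Summing over $l$ gives $JPn^{-9/4}\le1/16$. ∎

### A.5 Proof of Theorem 5.1

Consider an algorithm that makes at most
$$N=\Big\lfloor\frac{M(J+1)}{16q}\Big\rfloor$$
queries to the instance (6). Call a query *successful* if its coin is $\xi=1$.

**A modified oracle.** The modified oracle keeps a stage $\tau$, initially $1$. A query $(i,x,v)$ is a *hit* if it is successful, $i$ is active and $\|v-v_i^{\pi_\tau}\|_2\le2$. The oracle returns the gradient of (6) after three changes:

- the terms $\chi_jh_i^{\pi_j}$ with $j>\tau$ are deleted;
- the variables $u_j$ with $j>\tau$ are replaced by zero;
- unless the query is a hit, $u_\tau$ is also replaced by zero.

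It also discloses the coin, and it discloses $\pi_\tau(i)$ after a successful query to an active client. After a hit, it discloses $\pi_\tau$ and $c_\tau$ and moves to stage $\tau+1$. The interaction stops if stage $M$ is completed.

Each answer is determined by the query and the disclosed information. Indeed, without a hit, the only part of $h_i^{\pi_\tau}$ that depends on more than $\pi_\tau(i)$ is multiplied by $\phi(0)=0$.

**Comparison with the true oracle.** Call a query or output made in stage $\tau$ a *guess* if $\|x\|_2\le2\rho$ and $|u_j|\ge1$ for some $j\ge\tau$.

The two oracles agree on every query that is not a guess. If $\|x\|_2>2\rho$, both functions are locally equal to the quadratic part of (6). Otherwise, $|u_j|<1$ for all $j\ge\tau$. Near the query point, these coordinates then contribute to no $\omega(u_j)$ and no $\Sigma_l$, and $\chi_j=0$ for $j>\tau$. Unless the query is a hit, the term containing $\phi(u_\tau)$ also vanishes there.

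In the modified interaction, conditionally on the history, each undisclosed $c_j$ is uniform on at least $d-M$ indices. A point with $\|x\|_2\le2\rho$ has at most $4\rho^2$ coordinates of magnitude at least $1$. The probability of any guess is therefore at most
$$\frac{4(N+1)M\rho^2}{d-M}.$$
We choose $d$ so that this is at most $1/8$.

**Counting stages.** Call a stage of the modified interaction *short* if it is completed within its first $J$ successful queries. Condition on the algorithm's randomness, on all coins and on the history at the start of stage $\tau$. The grouping $\pi_\tau$ is still uniform.

Until the first hit, the run coincides with a run in which no hit is ever declared. That run learns about $\pi_\tau$ only through the labels of successfully queried clients. By Lemma A.9, each stage is short with probability at most $1/16$. By Markov's inequality, the probability of at least $M/2$ short stages is at most $1/8$.

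The expected number of successful queries is at most $qN$. The probability of at least $M(J+1)/2$ successful queries is thus also at most $1/8$. Completing all $M$ stages requires one of these two events.

Hence, with probability at least $5/8$, stage $M$ is not completed and no guess occurs. On this event, the true and modified runs have the same output, and it satisfies $\|x\|_2>2\rho$ or $|u_M|<1$. Lemma A.8 gives
$$\mathbb P\big(\|\mathbf G_{1/\ell}(\hat\theta)\|>\varepsilon_1/2\big)\ge5/8.\tag{11}$$
By averaging, (11) holds for some fixed value of the hidden parameters.

**Scaling.** Given the parameters of the theorem, set
$$\lambda_0=\frac{3\ell\varepsilon}{\varepsilon_1L},\qquad M=\Big\lfloor\frac{\Delta}{2L\lambda_0^2}\Big\rfloor,\qquad\frac1q=1+\frac{\sigma^2}{L^2\lambda_0^2}.$$
For suitable $c$ and $C$, the hypotheses give $M\ge1$ and $r/\lambda_0\ge23\sqrt\kappa$. Build the instance above with radius $r/\lambda_0$. Replace (6) by $(L\lambda_0^2/\ell)f_i(\,\cdot\,/\lambda_0;\xi)$, and multiply the initial point by $\lambda_0$.

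By Lemma A.7, the new losses are $L$-smooth and $L/(2\ell)$-strongly convex in $v$, and the oracle variance is at most $\sigma^2$. The initial gap is at most $\Delta/2$. The gap at zero is at most $\Delta/2+3Lr^2$, so zero is a valid initial point when $Lr^2\le\Delta/6$.

The new mapping $\mathbf G_{1/L}$ is $3\varepsilon/\varepsilon_1$ times the old mapping $\mathbf G_{1/\ell}$ at the corresponding point. Thus (11) gives
$$\mathbf E\|\mathbf G_{1/L}(\hat\theta)\|^2\ge\frac58\cdot\frac94\varepsilon^2>\varepsilon^2.$$
Finally, by (9),
$$\frac{M(J+1)}{16q}=\Omega\Big(n^{1-3/\kappa}\frac{L\Delta}{\varepsilon^2}\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)\Big),$$
which proves the theorem. ∎

### A.6 Proof of Proposition 5.3

Let $r=\varepsilon/(2L)$ and $\bar f(y)=\frac1n\sum_if_i(\theta_i^0+y)$. Common translations preserve $\mathcal K$, so $\bar f(0)-\inf\bar f\le\Delta$.

For an average of $n$ functions that are $L$-smooth, with initial gap at most $\Delta$, SARAH returns a point $y$ with $\mathbf E\|\nabla\bar f(y)\|_2^2\le\varepsilon^2/2$ after $O(n+\sqrt nL\Delta/\varepsilon^2)$ component gradients (Nguyen et al., 2019, Theorem 1 and Corollary 2). We output $\theta=(\theta_i^0+y)_i$.

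Let $\theta^+=\Pi_{\mathcal K}(\theta-\nabla F(\theta)/L)$. By translation invariance, the projection preserves the mean of the blocks. Hence $\theta-\theta^+$ has mean $\nabla\bar f(y)/L$.

Any feasible $\theta'$, with its mean subtracted from each block, has squared norm
$$\frac1{2n^2}\sum_{i,j}\|\theta_i'-\theta_j'\|_2^2\le\frac{r^2}2.$$
The centered part of $\theta-\theta^+$ therefore has norm at most $\sqrt2\,r$. Since the mean and centered parts are orthogonal,
$$\mathbf E\|\mathbf G_{1/L}(\theta)\|^2\le\mathbf E\|\nabla\bar f(y)\|_2^2+2L^2r^2\le\varepsilon^2.\qquad∎$$
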